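\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib,enumitem,framed}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\regret}{\mathsf{Regret}}
\newcommand{\mistake}{\mathsf{Mistake}}

\title{Characterizing the Manipulation Graphs that Preserve Learnability}
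\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification of strategic agents who can move along the edges of a known manipulation graph, when the learner sees only the manipulated features. Learnable classes are known to remain learnable on graphs of bounded degree. We determine exactly which graphs have this property. A graph preserves PAC learnability if and only if it excludes a star forest. It preserves online learnability by randomized algorithms if and only if it excludes a star forest and a half-graph. It preserves deterministic mistake-bound learnability if and only if it excludes a star forest and the singletons are learnable on it. Moreover, on every graph, the largest factor by which manipulation can increase the VC or Littlestone dimension is attained, up to a universal constant, by a class of pairwise disjoint hypotheses.

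We also characterize randomized online learnability for each individual pair of a class and a graph. If $d$ is the Littlestone dimension of the class after manipulation, the optimal Stackelberg regret is $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\ln(eT/d)})$, with no dependence on the degree or on the number of hypotheses. For deterministic algorithms we identify a \emph{reduced degree} that replaces the maximum degree in the known bounds for finite classes.
\end{abstract}

\section{Introduction}

In \emph{strategic classification}, the people being classified know the decision rule and alter their features in order to be accepted \citep{BS11,HMPW16}. A borrower, for instance, can rearrange her accounts to raise her score without becoming more likely to repay. The available alterations are commonly described by a \emph{manipulation graph}, which has an edge $u\to v$ when an agent with features $u$ can present features $v$. Manipulation creates two difficulties. The set of agents that a classifier really accepts can be far more complex than the classifier itself. In addition, an online learner sees only the altered features, so it often cannot tell how other classifiers would have performed.

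\citet{ABY23} bounded the cost of these difficulties in terms of the maximum degree $\Delta$. Their deterministic algorithm makes $O(\Delta\ln|\cH|)$ mistakes on a finite class $\cH$, and the factor $\Delta$ is necessary on a star. They asked for deterministic bounds in terms of other features of the graph, and for randomized regret bounds that use its structure. \citet{CMMS24} then asked whether learnability implies strategic learnability. They showed that it does when $\Delta$ is finite, and that it can fail otherwise. The degree cannot be the whole explanation, however: an infinite clique has infinite degree, and every class is learnable on it with one mistake. This leaves a basic question.

\begin{center}
\emph{On which manipulation graphs does every learnable class remain learnable, and at what cost?}
\end{center}

We answer this question for PAC learning, for randomized online learning, and for deterministic online learning. The answer has the same form in all three models. Learnability is preserved unless the singletons are already unlearnable, or the graph contains arbitrarily large \emph{star forests}, meaning many agents each of whom has many manipulations that the others lack. When neither obstruction is present, the relevant complexity measure is at most a graph-dependent multiple of the ordinary dimension of the class. We determine the best multiple up to a universal constant for the VC and Littlestone dimensions, and up to a polynomial for deterministic mistake bounds under adversarial tie-breaking.

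For the randomized model we prove a result about each individual instance: hiding the true features increases the optimal regret by at most a factor $O(\sqrt{\ln T})$, whatever the class and the graph. Section~\ref{sec:overview} gives an overview of the results.

\subsection{Related Work}

Manipulation graphs were introduced by \citet{ZC21}. That paper and \citet{SVXY21} give classes of finite VC dimension that become unlearnable under manipulation, and \citet{LU22} give sufficient conditions for learnability under a related loss. Online learning of linear classifiers under geometric manipulations is studied by \citet{DRSWW18}, \citet{CLP20} and \citet{ABBN21}.

The closest work is that of \citet{CMMS24}. They show that manipulation increases the Littlestone dimension by a factor $O(\log\Delta)$, prove a similar bound for the VC dimension, and obtain $O(\Delta\log\Delta\cdot\Ldim(\cH))$ deterministic mistakes. Their lower bound on the increase in dimension uses disjoint hypotheses on a star forest. Our results provide the converse: in an arbitrary graph, this construction and the singletons account for every failure of learnability. \citet{AYZ24} characterize the deterministic mistake bound of a given class on a given graph by a strategic Littlestone dimension, and observe that randomized learners can do better.

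For randomized learners, \citet{ABY23} obtain regret $\widetilde O(T^{3/4}\ln^{1/4}|\cH|)$ against adaptive adversaries. \citet{HMS26} improve this to $O(\sqrt{T\ln|\cH|})$, and prove a bound of $O(\sqrt{T\,\Ldim(\cH)\log\Delta})$ for realizable sequences. These bounds require a finite class or a finite degree. Our algorithm requires neither. It combines importance weighting for one-sided feedback \citep{ACDK15,RSRT24} with a weighted form of the version-space splitting of \citet{CM26}.

A question of similar spirit appears in model theory, where \citet{BL22} study which structures stay tame when a new relation is added to them. That work concerns all first-order formulas, whereas ours concerns a single operation and seeks quantitative bounds.

\section{Model}

\subsection{Strategic Classification}

Let $G$ be a directed graph on a nonempty, possibly infinite, feature space $\cX$. Undirected graphs are a special case. Write $N[u]$ for the closed out-neighborhood of $u$, and $N^-[v]=\{u:v\in N[u]\}$ for the closed in-neighborhood of $v$. Let $\Delta$ be the maximum out-degree. We identify a classifier with its positive region $f\subseteq\cX$. It \emph{accepts} agent $u$ if $N[u]\cap f\ne\emptyset$, and \emph{rejects} $u$ otherwise. The set of accepted agents is denoted by $f_G$. The \emph{effective class} of a nonempty hypothesis class $\cH$ is $\cH_G=\{h_G:h\in\cH\}$.

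The learner knows $G$ and $\cH$. In round $t$ it chooses a distribution over classifiers. The adversary, knowing this distribution and the past, chooses an agent $u_t$ with label $y_t\in\{+1,-1\}$. A classifier $f_t$ is then drawn and shown to the agent, who reports features $v_t$. A rejected agent reports $v_t=u_t$. An accepted agent reports a vertex of $N[u_t]\cap f_t$ chosen by the adversary. Under \emph{free ties} \citep{AYZ24} this choice is unrestricted. Under \emph{lazy ties} \citep{ABY23} an agent with $u_t\in f_t$ must report $u_t$. The learner observes only $(v_t,y_t)$, and errs if it accepts a negative agent or rejects a positive one.

Our statements hold under both conventions unless one is named. Upper bounds for free ties also cover arbitrary manipulation costs: join $u$ to $v$ whenever the move costs no more than acceptance is worth.

\textbf{Learner's Objective:} Let $\OPT$ be the smallest number of mistakes made by any $h\in\cH$ on the same agents, when they respond to $h$. The Stackelberg regret $\regret(T)$ is the learner's number of mistakes minus $\OPT$. We use three notions of strategic learnability for $\cH$ on $G$.
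\begin{itemize}[itemsep=1pt]
\item \emph{PAC.} Agents are i.i.d. Playing $\emptyset$ during training reveals their true features, so, under the usual measurability conventions, learnability is equivalent to $\VC(\cH_G)<\infty$ \citep{SVXY21,CMMS24}.
\item \emph{Randomized online.} Expected regret $o(T)$ is achievable.
\item \emph{Deterministic online.} $\mistake(\cH,G)$ is finite, where $\mistake(\cH,G)$ is the best worst-case number of mistakes of a deterministic learner on sequences with $\OPT=0$.
\end{itemize}
The graph \emph{preserves} learnability in one of these models if every class that is learnable without manipulation is learnable on $G$. The classes in question are those of finite VC dimension in the first model, and of finite Littlestone dimension in the other two.

\subsection{Graph Parameters}

Given agents $u_1,\dots,u_k$, the \emph{private} vertices of $u_i$ are those in $N[u_i]\setminus\bigcup_{j\neq i}N[u_j]$. The agents form a \emph{star forest of order $k$} if each has at least $2^{k-1}$ private vertices. A \emph{half-graph of order $k$} consists of $u_1,\dots,u_k$ and $v_1,\dots,v_k$ such that $v_j\in N[u_i]$ exactly when $i\le j$. Neither definition restricts any other edges. We say that $G$ \emph{excludes} a star forest, or a half-graph, if it has none of some order.

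A class is \emph{disjoint} if its members are pairwise disjoint. Such a class has VC and Littlestone dimension at most one. An example is the class of \emph{singletons} $\cS=\{f\subseteq\cX:|f|\le1\}$, in which we include the empty set. Define
\begin{align*}
\sigma(G)&=\sup\{k: G\text{ has a star forest of order }k\}, & \lambda(G)&=\Ldim(\cS_G),\\
\kappa(G)&=\sup\{\Ldim(\cD_G):\cD\text{ is a disjoint class}\}, & s(G)&=\mistake(\cS,G).
\end{align*}
Finally, a set $M\subseteq N[u]$ is a \emph{base} for $u$ if every $p\in N[u]$ satisfies $N^-[m]\subseteq N^-[p]$ for some $m\in M$. In words, $m$ admits $u$ without admitting anyone that $p$ would not. The \emph{reduced degree} $\delta(G)$ is the least integer such that every agent has a base of at most that size, or $\infty$ if there is none.

All five parameters are at least one, and we omit the argument $G$. Only $s$ depends on the tie convention.

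\subsection{Tools from Online Learning}

Consider a complete binary tree whose internal nodes are labeled by points. A set $c$ determines a branch by answering membership queries from the root. The Littlestone dimension $\Ldim(\cC)$ is the largest depth of such a tree in which every branch is determined by a member of $\cC$, and $\Ldim(\emptyset)=-1$. For a nonempty class $V$ of finite dimension, the standard optimal prediction of \citet{Lit88} is
\[
S_V=\{p:\ \Ldim(\{c\in V:p\in c\})=\Ldim(V)\}.
\]
For every $p$, the members of $V$ that disagree with $S_V$ at $p$ form a class of smaller dimension than $V$.

Let $\Phi_d(n)=\sum_{i\le d}\binom ni$, so that $\Phi_d(n)\le(en/d)^d$ for $n\ge d\ge1$. By Sauer's lemma, a class of VC dimension at most $d$ has at most $\Phi_d(n)$ traces on $n$ points. We also use the following results.

\begin{fact}[\citealp{BPS09}]\label{f:cover}
If $\Ldim(\cC)\le d$, there are at most $\Phi_d(n)$ \emph{predictors}, each mapping sequences of points to bits, with the following property. For all $c\in\cC$ and $u_1,\dots,u_n$, one of the predictors outputs $\mathbf 1\{u_t\in c\}$ on $(u_1,\dots,u_t)$ for every $t\le n$. In particular, $\cC$ reaches at most $\Phi_d(n)$ leaves of any membership-query decision tree of depth at most $n$.
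\end{fact}

\begin{fact}[\citealp{Lit88,BPS09}]\label{f:lower}
In ordinary online learning of $\cC$, the optimal deterministic mistake bound is $\Ldim(\cC)$, and the optimal expected regret is $\Omega(\min\{T,\sqrt{\Ldim(\cC)T}\})$.
\end{fact}

An ordinary learner for $\cH_G$ sees $u_t$ and can simulate any strategic learner for $\cH$. These lower bounds therefore apply to strategic learners, with $\cC=\cH_G$.

\begin{fact}[Shelah; see \citealp{ALMM19}]\label{f:order}
$\Ldim(\cC)=\infty$ if and only if, for every $k$, there are points $u_1,\dots,u_k$ and sets $c_1,\dots,c_k\in\cC$ with $u_i\in c_j$ exactly when $i\le j$. Thus $\lambda<\infty$ if and only if $G$ excludes a half-graph.
\end{fact}

\begin{fact}[\citealp{HLM21}]\label{f:minimax}
If $\cC$ is nonempty and $\Ldim(\cC)<\infty$, then
\[
\inf_\pi\sup_u\Pr_{c\sim\pi}[u\in c]=\sup_Q\inf_{c\in\cC}\Pr_{u\sim Q}[u\in c],
\]
where $\pi$ and $Q$ range over finitely supported distributions on $\cC$ and $\cX$.
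\end{fact}

\section{Overview of Results}\label{sec:overview}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
Quantity & Upper bound, every $\cH$ & Lower bound, some $\cH$ & Reference\\\hline\hline
$\VC(\cH_G)$ & $40\,\sigma\cdot\VC(\cH)$ & $\sigma$ & Thm.~\ref{t:vc}\\\hline
$\Ldim(\cH_G)$ & $100\,\kappa\cdot\Ldim(\cH)$ & $\kappa$ & Thm.~\ref{t:ldim}\\\hline
Deterministic, finite $\cH$ & $O(\delta\cdot(\OPT+\ln|\cH|))$ & $\delta\cdot\OPT$ & Thm.~\ref{t:finite}\\\hline
Deterministic, realizable & $O(s^2\sigma\ln(2\sigma)\cdot\Ldim(\cH))$ & $\max\{s,\sigma\}$ & Thm.~\ref{t:det}\\\hline
Randomized regret & $O(\sqrt{\kappa\cdot\Ldim(\cH)\,T\ln T})$ & $\Omega(\min\{T,\sqrt{\kappa T}\})$ & Cor.~\ref{c:regret}\\\hline
\end{tabular}
\caption{Both bounds in a row hold on \emph{every} graph for which the parameters in that row are finite. All lower bounds use disjoint classes. The deterministic rows count mistakes and are stated for free ties.}
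\label{tab}
\end{table}

Our main result is the following classification. Table~\ref{tab} lists its quantitative forms.

\begin{theorem}\label{t:main}
Let $G$ be any manipulation graph.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $G$ preserves PAC learnability if and only if it excludes a star forest.
\item $G$ preserves randomized online learnability if and only if it excludes a star forest and a half-graph.
\item $G$ preserves deterministic online learnability if and only if it excludes a star forest and $s(G)<\infty$.
\end{enumerate}
In each model, if $G$ does not preserve learnability, then some disjoint class is unlearnable on $G$.
\end{theorem}

\textbf{Dimension of the Effective Class:} The central step reduces arbitrary classes to disjoint classes. We prove that
\[
\sup_{\cH}\frac{\VC(\cH_G)}{\VC(\cH)}=\Theta(\sigma)
\qquad\text{and}\qquad
\sup_{\cH}\frac{\Ldim(\cH_G)}{\Ldim(\cH)}=\Theta(\kappa),
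\]
where $\cH$ ranges over classes of finite positive dimension and the constants are universal. We also show that $\max\{\sigma,\lambda\}\le\kappa=O(\lambda\sigma\ln(2\sigma))$. At most $\Delta+1$ members of a disjoint class accept any given agent, so $\kappa\le1+\log_2(\Delta+1)$. The dimension bounds of \citet{CMMS24} are thus a special case, up to constants.

\textbf{Deterministic Classifiers:} The reduced degree $\delta\le\Delta+1$ can replace $\Delta$ in the upper bounds of \citet{ABY23}. Under free ties, it is the optimal multiplier of $\OPT$ up to a constant, on every graph where it is finite. For infinite classes, we build a learner from $\sigma$ copies of a learner for singletons and one ordinary online learner.

\textbf{Randomized Algorithms:} For every pair $(\cH,G)$, sublinear regret is possible exactly when $d=\Ldim(\cH_G)$ is finite. In that case we achieve regret $8\sqrt{dT\ln(eT/d)}$ against adaptive adversaries (Theorem~\ref{t:regret}).

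\begin{example}
The three families of graphs in Theorem~\ref{t:main} are distinct, and all contain graphs of infinite degree.
\begin{itemize}[itemsep=1pt]
\item An infinite clique has $\sigma=s=1$ and preserves learnability in all three models. Infinitely many disjoint infinite cliques have $s=1$ and $\sigma=\infty$, and preserve it in none.
\item An infinite undirected star has $\sigma=1$ and no half-graph of order four, while $s=\infty$ by the star argument of \citet{ABY23}. It preserves randomized, but not deterministic, online learnability.
\item The graph on $\mathbb N$ with $i\to j$ for $i<j$ has $\sigma=1$ and half-graphs of every order. It preserves only PAC learnability.
\item Suppose that among any $k$ agents and any $k$ vertices, some agent can reach some vertex. Then $\sigma\le k$ and there is no half-graph of order $2k$, so randomized online learnability is preserved.
\end{itemize}
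\end{example}

\section{Dimension of the Effective Class}

\subsection{Star Forests}

We first record the obstruction. The finite case is the construction of \citet{CMMS24}.

\begin{lemma}\label{l:stars}
Some disjoint class $\cD$ has $\VC(\cD_G)\ge\sigma$. This includes the case $\sigma=\infty$.
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_k$ be a star forest. For each $i$, assign distinct private vertices $p_{i,I}$ of $u_i$ to the $2^{k-1}$ sets $I\subseteq[k]$ that contain $i$. The hypotheses $h_I=\{p_{i,I}:i\in I\}$ are pairwise disjoint, and $h_I$ accepts $u_i$ exactly when $i\in I$.

If $\sigma=\infty$, carry this out for $k=1,2,\dots$ in turn. Only finitely many vertices are used before stage $k$. We can therefore take $k$ agents from a star forest so large that each still has $2^{k-1}$ unused private vertices. The hypotheses of all stages together form a disjoint class.
\end{proof}

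The next lemma explains how excluding star forests helps. A hypothesis either acts on a sample like a set of at most $\sigma$ vertices, or contains a vertex from a short list that depends only on the sample. Assume $\sigma<\infty$. For a finite set $U$ of agents, let $R(U)$ be the union of all sets of the form
\[
N[u_0]\setminus(N[u_1]\cup\dots\cup N[u_\sigma]),\qquad u_0,\dots,u_\sigma\in U,
\]
that have fewer than $2^\sigma$ elements. Then $|R(U)|\le(2|U|)^{\sigma+1}$.

\begin{lemma}\label{l:rare}
If $Y\subseteq\cX$ is disjoint from $R(U)$, then some subset of $Y$ of size at most $\sigma$ accepts the same agents of $U$ as $Y$.
\end{lemma}
\begin{proof}
Take a minimal finite $Y'\subseteq Y$ that accepts the same agents of $U$, and suppose it contains distinct vertices $p_0,\dots,p_\sigma$. By minimality, for each $i$ some $u_i\in U$ reaches $p_i$ and no other vertex of $Y'$. Thus $p_i$ is a private vertex of $u_i$ among $u_0,\dots,u_\sigma$. There is no star forest of order $\sigma+1$, so some $u_i$ has fewer than $2^\sigma$ private vertices. Then $p_i\in R(U)$, a contradiction.
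\end{proof}

Partition $\cX$ into at most $2^{|U|}$ \emph{cells}, placing two vertices together when the same agents of $U$ reach them. A vertex is \emph{$m$-heavy for $U$} if its cell has at least $m$ elements, and \emph{$m$-light} otherwise. There are at most $m2^{|U|}$ light vertices. Each set in the definition of $R(U)$ is a union of cells, so $R(U)$ contains no $2^\sigma$-heavy vertex.

\subsection{Upper Bound: VC Dimension}

Light vertices are few, so the dimension of $\cH$ limits the patterns they produce. The graph limits the patterns produced by heavy vertices. To keep the number of light vertices small, we apply this distinction separately to short blocks of agents.

\begin{theorem}\label{t:vc}
If $\VC(\cH)\le d$ with $d\ge1$, then $\VC(\cH_G)\le40\,\sigma d$. Some disjoint class $\cD$ has $\VC(\cD_G)\ge\sigma$.
\end{theorem}
\begin{proof}
The second statement is Lemma~\ref{l:stars}. For the first, assume $\sigma<\infty$ and suppose that $\cH_G$ shatters $40\sigma d$ agents. Divide them into $4d$ blocks $U_j$ of size $10\sigma$. Let $L$ be the set of vertices that are $2^\sigma$-light for some block, so that $|L|\le4d\cdot2^{11\sigma}$.

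The family $\{Y_G\cap U_j:Y\subseteq\cX\setminus L\}$ has VC dimension at most $\sigma$. Indeed, if it shattered $\sigma+1$ agents, each would have a private vertex outside $L$. The entire cell of that vertex would be private as well, giving a star forest of order $\sigma+1$. The family therefore has at most $\Phi_\sigma(10\sigma)\le(10e)^\sigma\le2^{5\sigma}$ members.

The trace of $h_G$ on the shattered set is determined by $h\cap L$ and the $4d$ sets $(h\setminus L)_G\cap U_j$. By Sauer's lemma,
\[
2^{40\sigma d}\le\left(4e\cdot2^{11\sigma}\right)^d\cdot2^{20\sigma d}.
\]
This says that $2^{9\sigma}\le4e$, which is false.
\end{proof}

\subsection{Upper Bound: Littlestone Dimension}

In the online setting, later agents depend on earlier labels, and whether a vertex is heavy depends on agents who have not yet arrived. We handle this by looking a bounded distance ahead along all branches of the tree.

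A \emph{$w$-tree} is a complete binary tree of depth $w$ whose internal nodes are agents. Let $U_b$ be the set of agents on branch $b$. A classifier $f$ \emph{follows} $b$ if $b$ is the branch determined by $f_G$. A set $A\subseteq\cX$ \emph{explains} $b$ if $A\cup Y$ follows $b$ for some set $Y$ of vertices that are $4^w$-heavy for $U_b$.

\begin{lemma}\label{l:block}
Let $w\ge6$ be even. Suppose that in every $w$-tree, every set explains at most $2^{w/2}$ branches. If $\Ldim(\cH)\le d$ with $d\ge1$, then $\Ldim(\cH_G)<10wd$.
\end{lemma}
\begin{proof}
Let $r=10d$, and suppose that every branch of some $rw$-tree is followed by a member of $\cH$. Each node $\nu$ at depth $0,w,\dots,(r-1)w$ is the root of a $w$-tree. Let $L_\nu$ be the set of vertices that are $4^w$-light for $U_b$ for at least one branch $b$ of this $w$-tree. Then
\[
|L_\nu|\le2^w\cdot2^w\cdot4^w=16^w.
\]
If $h$ follows a branch $b$ of this $w$-tree, then $h\cap L_\nu$ explains $b$, as witnessed by $Y=h\setminus L_\nu$.

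For each sequence $(i_1,\dots,i_r)\in[2^{w/2}]^r$, consider the following procedure, which makes membership queries to an unknown $h\in\cH$. Start with $\nu$ at the root. In stage $j$, query all of $L_\nu$, and list the branches of the $w$-tree at $\nu$ that $h\cap L_\nu$ explains, from left to right. Move $\nu$ to the end of the $i_j$-th branch on the list, or abort if the list is too short. After $r$ stages, output $\nu$.

This procedure is a decision tree of depth at most $r16^w$. By Fact~\ref{f:cover}, it has at most $\Phi_d(r16^w)$ outputs as $h$ ranges over $\cH$. On the other hand, every leaf of the $rw$-tree is an output for some index sequence and some $h$: take an $h$ that follows the branch to that leaf, and choose each index accordingly. Hence
\[
2^{rw}\le2^{rw/2}\,\Phi_d(r16^w)\le2^{rw/2}\,(10e\cdot16^w)^d.
\]
Since $r=10d$, this gives $2^w\le10e$, a contradiction.
\end{proof}

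\begin{theorem}\label{t:ldim}
If $\Ldim(\cH)\le d$ with $d\ge1$, then $\Ldim(\cH_G)\le100\,\kappa d$. Moreover,
\[
\max\{\sigma,\lambda\}\le\kappa\le100\,\lambda\sigma\lceil\log_2(2\sigma)\rceil.
\]
\end{theorem}
\begin{proof}
For the first statement, assume $\kappa<\infty$ and let $w=10\kappa$. Fix a $w$-tree and a set $A$. Let $B$ be the set of branches that $A$ explains, with witnesses $Y_b$. We make the witnesses disjoint. Go through the branches $b\in B$ in turn, and from each cell of $U_b$ that meets $Y_b$, pick one vertex that has not been picked before. This is possible because there are at most $2^w\cdot2^w$ picks in total, and each of these cells has at least $4^w$ vertices.

Let $Y'_b$ be the set picked for $b$. It accepts the same agents of $U_b$ as $Y_b$, so $A\cup Y'_b$ follows $b$. The class $\cD=\{Y'_b:b\in B\}$ is disjoint, and so $\Ldim(\cD_G)\le\kappa$. The class $\{A_G\cup c:c\in\cD_G\}$ also has dimension at most $\kappa$, since a tree that it shatters contains no point of $A_G$. Fact~\ref{f:cover} now gives
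\[
|B|\le\Phi_\kappa(10\kappa)\le(10e)^\kappa\le2^{w/2},
\]
and Lemma~\ref{l:block} applies.

The bound $\kappa\ge\sigma$ follows from Lemma~\ref{l:stars}, and $\kappa\ge\lambda$ holds because $\cS$ is disjoint. For the upper bound on $\kappa$, assume that $\sigma$ and $\lambda$ are finite. Put $\ell=\lceil\log_2(2\sigma)\rceil$ and $w=10\lambda\sigma\ell$, and define $A$, $B$ and $Y_b$ as before. Since $4^w\ge2^\sigma$, the set $Y_b$ avoids $R(U_b)$. By Lemma~\ref{l:rare}, we may take it to be a union of $\sigma$ members of $\cS$.

Any $\sigma$ predictors for $\cS_G$ from Fact~\ref{f:cover} determine a branch: accept the current agent if it lies in $A_G$ or if one of the predictors accepts it. Every $b\in B$ arises in this way. Using $\sigma,\ell\le2^{\ell-1}$, we obtain
\[
|B|\le\Phi_\lambda(w)^\sigma\le(10e\sigma\ell)^{\lambda\sigma}\le32^{\ell\lambda\sigma}=2^{w/2}.
\]
Lemma~\ref{l:block} with $d=1$ gives $\kappa\le10w$.
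\end{proof}

\begin{remark}
The product $\lambda\sigma$ cannot be avoided. Take $k$ disjoint copies of the graph on $[2^l]\times\mathbb N$ with $(i,a)\to(j,b)$ whenever $i\le j$. Neighborhoods within a copy are nested, so $\sigma=k$. Each agent lies in at most $2^l$ members of $\cS_G$, so $\lambda\le l+1$. A disjoint class can realize every choice of one level in each copy, and binary search in the copies gives $\kappa\ge kl$.
\end{remark}

\section{Deterministic Classifiers}

\subsection{Finite Classes: The Reduced Degree}

A \emph{mistake report} is the pair $(v,y)$ observed in a round where the learner errs. If $y=+1$, the agent was rejected and her true features are $v$. If $y=-1$, her true features lie in $N^-[v]$. We say that
\begin{itemize}[itemsep=0pt]
\item $(v,+1)$ \emph{refutes} a classifier $f$ if $f$ rejects $v$;
\item $(v,-1)$ \emph{refutes} $f$ \emph{via $p$} if $p\in f$ and $N^-[v]\subseteq N^-[p]$.
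\end{itemize}
A classifier refuted by a mistake report misclassifies the agent behind the report. Under free ties, this agent could have answered $f$ with the report $(v,+1)$ in the first case and $(p,-1)$ in the second.

We adapt the biased majority vote of \citet{ABY23} to this notion. Given finitely many classifiers of total weight $W$, their \emph{vote} is the set of vertices $v$ such that $(v,-1)$ refutes classifiers of total weight at least $W/(\delta+1)$.

\begin{lemma}\label{l:vote}
If $\delta<\infty$, every mistake report of the vote refutes weight at least $W/(\delta+1)$.
\end{lemma}
\begin{proof}
For a report $(v,-1)$, the vertex $v$ belongs to the vote and the claim is the definition. For a report $(v,+1)$, let $M$ be a base for $v$ with $|M|\le\delta$. No vertex of $M$ belongs to the vote. Every classifier that accepts $v$ is refuted by $(m,-1)$ for some $m\in M$, so these classifiers have total weight at most $\delta W/(\delta+1)$. All the others are refuted by $(v,+1)$.
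\end{proof}

\begin{theorem}\label{t:finite}
Let $\delta<\infty$. For every finite $\cH$, some deterministic algorithm makes at most $(2\delta+2)(\OPT+\ln|\cH|)$ mistakes. Under free ties, there is a class of $\delta$ singletons on which, for every $T$, any deterministic algorithm can be made to err in all $T$ rounds while $\OPT\le\lfloor T/\delta\rfloor$.
\end{theorem}
\begin{proof}
Give each hypothesis weight one, play the vote, and halve the refuted weights after each mistake. After $n$ mistakes the total weight is at most $|\cH|e^{-n/(2\delta+2)}$ and at least $2^{-\OPT}$. This proves the upper bound.

For the lower bound, choose an agent $u$ whose smallest base $M$ has size $\delta$, and take the class $\{\{m\}:m\in M\}$. By minimality, the sets $N^-[m]$ for $m\in M$ are pairwise incomparable. If $f_t$ rejects $u$, present $(u,+1)$, on which no hypothesis errs. Otherwise, report $(v_t,-1)$ for some $v_t\in f_t\cap N[u]$. The set $N^-[v_t]$ contains $N^-[m']$ for some $m'\in M$, so this report can refute only $\{m'\}$.

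After $T$ rounds, some $\{m\}$ has been refuted at most $\lfloor T/\delta\rfloor$ times. As in \citet{AYZ24}, we choose the hidden features afterwards, which is legitimate because the learner is deterministic and sees only reports. For each negative report, take $u_t\in N^-[v_t]\setminus N^-[m]$ if this set is nonempty, and $u_t=v_t$ otherwise. Then $\{m\}$ errs only in the rounds where it is refuted.
\end{proof}

\begin{lemma}\label{l:deltas}
Under free ties, $\delta\le s+1$.
\end{lemma}
\begin{proof}
Assume $s<\infty$ and fix any agent $u$. Give an optimal learner for $\cS$ the reports of the adversary above for $s+1$ rounds, and let $M$ be the set of vertices in the negative reports. If $M$ is not a base for $u$, then some $p\in N[u]$ has $N^-[v]\not\subseteq N^-[p]$ for all $v\in M$. Choosing the hidden features outside $N^-[p]$ makes the sequence realizable by $\{p\}$. The learner has then made $s+1$ mistakes, a contradiction.
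\end{proof}

\subsection{Infinite Classes: Reduction to Singletons}

Assume that $\sigma$, $s$ and $d=\Ldim(\cH)$ are finite, and let $\cA$ be a learner for $\cS$ with mistake bound $s$. We first treat free ties. The idea is to predict with $S_V$, and to let $\sigma$ copies of $\cA$ handle the positive agents that $S_V$ misses. As long as $\sigma$ vertices of the target accept all these agents, the copies make few mistakes. Once this fails, Lemma~\ref{l:rare} gives a short list containing a vertex on which $S_V$ is wrong. We guess this vertex by splitting an expert, as \citet{CMMS24} do with the neighborhood of a single agent.

An \emph{expert} consists of a weight, a class $V\subseteq\cH$, a finite set $U$ of agents, and $\sigma$ copies of $\cA$. Its classifier is the union of $S_V$ and the current classifiers of the copies. To \emph{restart} it with $V'$ is to set $V\gets V'$ and $U\gets\emptyset$, and to return the copies to their initial state. A copy advances only when a report is \emph{fed} to it.

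\begin{framed}
\noindent\textbf{Algorithm 1: Reduction to singletons.} Begin with one expert of weight one, started with $V=\cH$. In each round play the vote of the experts' classifiers. After a mistake report $(v,y)$, process each expert as follows.
\begin{enumerate}[itemsep=1pt]
\item If $y=+1$ and $S_V$ rejects $v$, add $v$ to $U$.
\item If the report refutes the expert's classifier, halve its weight and apply the first rule that fits.
\begin{enumerate}[itemsep=1pt]
\item If $y=-1$ and the report refutes $S_V$ via $p$, restart with $\{h\in V:p\notin h\}$.
\item If $y=-1$, choose a copy whose classifier is refuted, say via $p$, and feed it $(p,-1)$.
\item If $y=+1$, replace the expert by children. Half of its weight is shared equally by $\sigma$ children, the $i$-th of which feeds $(v,+1)$ to copy $i$. The other half is shared equally by one child for each $p\in R(U)$, which restarts with $\{h\in V:p\in h\}$. If $R(U)$ is empty, this half is discarded.
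\end{enumerate}
\item Delete any expert in which $V=\emptyset$, or some copy has been fed more than $s$ reports since the last restart.
\end{enumerate}
\end{framed}

Every restart lowers $\Ldim(V)$. In rule (a) this is because $p\in S_V$. In rule (c), some agent of $U$ reaches $p$ and is rejected by $S_V$, so $p\notin S_V$. A \emph{lineage} follows the initial expert over time, choosing one child at each split.

\begin{lemma}\label{l:lineage}
On any finite realizable sequence, some lineage is never deleted.
\end{lemma}
\begin{proof}
Fix the sequence of mistake reports and a hypothesis $h^\star\in\cH$ that is correct on all the agents. We choose the lineage in hindsight, keeping $h^\star\in V$.

Suppose the lineage has just been started or restarted with $V\ni h^\star$. Let $x_1,x_2,\dots$ be the agents in the later positive mistake reports that are rejected by this $S_V$. The list does not depend on which children we follow. Until the next restart, $U$ consists of an initial segment of it. Let $j\ge0$ be the largest index such that some subset of $h^\star$ of size at most $\sigma$ accepts all of $x_1,\dots,x_j$. Write that subset as $P_1\cup\dots\cup P_\sigma$ with $P_i\in\cS$.

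If rule (c) is applied at $x_k$ with $k\le j$, follow a child that feeds a copy $i$ for which $P_i$ accepts $x_k$. If it is applied at $x_k$ with $k>j$, then $h^\star$ accepts all of $U$, but no subset of $h^\star$ of size at most $\sigma$ does. Lemma~\ref{l:rare} gives a vertex $p\in h^\star\cap R(U)$, and we follow its child. This restart keeps $h^\star$ in $V$. So does a restart by rule (a), since the report would refute $h^\star$ if $p\in h^\star$.

Each report fed to copy $i$ is a legal response to that copy's classifier by an agent whom it misclassifies. The hypothesis $P_i$ is correct on all these agents: on the positive ones by our choice of child, and on the negative ones because $P_i\subseteq h^\star$. The copy is therefore fed at most $s$ reports before the next restart.
\end{proof}

\begin{theorem}\label{t:det}
Suppose that $\sigma$, $s$ and $d=\Ldim(\cH)\ge1$ are finite. Then $\mistake(\cH,G)<\infty$ under either tie convention. Under free ties,
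\[
\mistake(\cH,G)=O\big(\delta s\sigma\ln(2\sigma)\cdot d\big)=O\big(s^2\sigma\ln(2\sigma)\cdot d\big).
\]
On every graph, some disjoint class $\cD$ has $\mistake(\cD,G)\ge\max\{s,\sigma\}$.
\end{theorem}
\begin{proof}
The last statement follows from the definition of $s$, Lemma~\ref{l:stars} and Fact~\ref{f:lower}.

\emph{Free ties.} Lemma~\ref{l:deltas} gives $\delta\le s+1$. By Lemma~\ref{l:vote}, the total weight after $n$ mistakes is at most $e^{-n/(2\delta+2)}$. The lineage of Lemma~\ref{l:lineage} restarts at most $d$ times and feeds at most $(d+1)\sigma s$ reports. Each feed divides its weight by at most $4\sigma$. Its $j$-th restart divides its weight by at most $4(2n_j)^{\sigma+1}$, where $n_j\ge1$ is the number of mistakes of the algorithm since the previous start or restart. Comparing weights,
\[
\frac{n}{2\delta+2}\le(d+1)\sigma s\ln(4\sigma)+d\ln4+(\sigma+1)\sum_j\ln(2n_j).
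\]
Let $a=4(\sigma+1)(\delta+1)$. We have $\ln(2n_j)\le\ln(2a)+n_j/a$ and $\sum_jn_j\le n$, so
\[
\frac{n}{4\delta+4}\le(d+1)\sigma s\ln(4\sigma)+d\ln4+d(\sigma+1)\ln(2a)=O\big(s\sigma\ln(2\sigma)\cdot d\big).
\]

\emph{Lazy ties.} Now $\cA$ is guaranteed to work only under lazy ties, and we make two changes. The report $(v,-1)$ is said to refute $f$ only when $v\in f$, and then via $p=v$. The algorithm plays the union $F$ of all the experts' classifiers.

If an accepted agent $u$ answers $F$ with $v$, then $u=v$ or $u\notin F$. Hence $v$ is also a legal lazy response to every $f\subseteq F$ that contains $v$. The proof of Lemma~\ref{l:lineage} is therefore unchanged, and the set of experts is never empty.

Each false positive now refutes at least one expert, and each false negative refutes all of them. In particular, $U$ grows only when rule (c) is applied, so $|U|\le\sigma s+1$. A refuted expert thus has at most $\sigma+(2\sigma s+2)^{\sigma+1}$ successors. Along any lineage there are at most $(d+1)(\sigma s+1)$ refutations. The total number of refutations, and with it the number of mistakes, is bounded by a function of $d$, $\sigma$ and $s$.
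\end{proof}

\section{Randomized Algorithms}

In this section we show that a finite value of $\Ldim(\cH_G)$ is all that a randomized learner needs. The usual reduction to finitely many experts does not apply directly. Its predictors need the entire sequence of true features, and their predictions need not have the form $f_G$ for any classifier $f$. We first build a substitute for exponential weights that stays inside the effective class. We then update it using only the rejected agents, whose features are visible.

\subsection{Exponential Weights over an Infinite Class}

Write $r_c(u)=\mathbf 1\{u\notin c\}$. An \emph{update} $(u,\beta)$, where $\beta\in[1/2,2]$, stands for multiplying the weight of every $c$ that rejects $u$ by $\beta$. The splitting step in the following proof is due to \citet{CM26}. We use fractional weights in place of their $\varepsilon$-nets.

\begin{lemma}\label{l:weights}
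Let $\cC$ be a nonempty class with $\Ldim(\cC)=d<\infty$, and let $0<\varepsilon\le1/4$. One can maintain a finitely supported distribution $\pi$ on $\cC$ such that, for any updates $(u_1,\beta_1),\dots,(u_n,\beta_n)$ and every $c\in\cC$,
\[
\sum_{i=1}^n\ln\big(1+(\beta_i-1)q_i\big)\ \ge\ \sum_{i=1}^n r_c(u_i)\ln\beta_i-d\ln\frac2\varepsilon-4\varepsilon n.
\]
Here $q_i=\E_{c'\sim\pi}[r_{c'}(u_i)]$ for the distribution $\pi$ held before update $i$.
\end{lemma}
\begin{proof}
For nonempty $V\subseteq\cC$, let $V^u$ consist of the members of $V$ that disagree with $S_V$ at $u$. Recall that $\Ldim(V^u)<\Ldim(V)$. Call $V$ \emph{settled} if some finitely supported distribution $\pi_V$ on $V$ has $\pi_V(V^u)\le2\varepsilon$ for all $u$. If $V$ is not settled, apply Fact~\ref{f:minimax} to the class of symmetric differences $\{c\triangle S_V:c\in V\}$, which has the same dimension as $V$. This gives a finitely supported $Q_V$ with $\Pr_{u\sim Q_V}[c\in V^u]\ge\varepsilon$ for every $c\in V$.

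We keep a finite list of weighted classes $(V,w)$, initially $(\cC,1)$, and always discard empty classes. Let $W$ be the total weight, let $\theta=\varepsilon/2$, and define
\[
\Psi(c)=\sum_{(V,w):\,c\in V}w\,\theta^{\Ldim(V)}\le W.
\]
At the start and after each update, repeatedly replace each unsettled entry $(V,w)$ by the entries $(V^u,wQ_V(u))$, for $u$ in the support of $Q_V$. This terminates because dimensions decrease. It does not increase $W$, and it does not decrease $\Psi(c)$, since $\varepsilon/\theta\ge1$. When all entries are settled, set $\pi=\sum_{(V,w)}(w/W)\pi_V$.

On update $(u,\beta)$, replace each entry $(V,w)$ by the two entries
\[
(V,w')\quad\text{and}\quad(V^u,\varepsilon w'),\qquad\text{where }w'=w\,\E_{c'\sim\pi_V}\big[\beta^{r_{c'}(u)}\big].
\]
This multiplies $W$ by at most $(1+\varepsilon)(1+(\beta-1)q)$, where $q=\E_{c'\sim\pi}[r_{c'}(u)]$.

Now fix $c\in V$. If $c\notin V^u$, then mass at least $1-2\varepsilon$ of $\pi_V$ agrees with $c$ at $u$, so $w'\ge(1-2\varepsilon)\beta^{r_c(u)}w$. If $c\in V^u$, the second entry contributes to $\Psi(c)$ at least
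\[
\varepsilon w'\theta^{\Ldim(V)-1}=2w'\theta^{\Ldim(V)}\ge\beta^{r_c(u)}w\,\theta^{\Ldim(V)},
\]
because $1$ and $\beta$ are within a factor of two. The update therefore multiplies $\Psi(c)$ by at least $(1-2\varepsilon)\beta^{r_c(u)}$. Initially $W=1$ and $\Psi(c)=\theta^d$. The lemma follows from $\Psi(c)\le W$ and $(1-2\varepsilon)/(1+\varepsilon)\ge e^{-4\varepsilon}$.
\end{proof}

\subsection{Algorithm Based on Rejected Agents}

The update below is an importance-weighted one, with a bias in the style of implicit exploration \citep{Neu15}.

\begin{framed}
\noindent\textbf{Algorithm 2: Learning from rejections.} Let $d=\Ldim(\cH_G)$, $\eta=\sqrt{(d/T)\ln(eT/d)}$ and $\gamma=2\eta$. Maintain $\pi$ as in Lemma~\ref{l:weights}, with $\cC=\cH_G$ and $\varepsilon=d/T$. In round $t$:
\begin{enumerate}[itemsep=1pt]
\item With probability $\gamma$, play $f_t=\emptyset$. Otherwise draw $c\sim\pi$ and play some $f_t\in\cH$ with $(f_t)_G=c$.
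\item If $v_t\notin f_t$, the agent was rejected and $u_t=v_t$. In this case perform the update $(u_t,\beta_t)$, where
\[
q_t=\E_{c\sim\pi}[r_c(u_t)],\qquad a_t=\gamma+(1-\gamma)q_t,\qquad\beta_t=\frac{a_t}{a_t+\eta y_t}.
\]
\end{enumerate}
\end{framed}

\begin{theorem}\label{t:regret}
Let $G$ and $\cH$ be arbitrary, and let $d=\Ldim(\cH_G)$. If $1\le d\le T$, the optimal expected regret against adaptive adversaries is $\Omega(\sqrt{dT})$ and at most $8\sqrt{dT\ln(eT/d)}$. If $d>T$, it is $\Theta(T)$. In particular, sublinear regret is achievable if and only if $d<\infty$.
\end{theorem}
\begin{proof}
The lower bounds are Fact~\ref{f:lower}, and if $d=0$ any fixed hypothesis has zero regret. Let $1\le d\le T$. The claimed upper bound equals $8\eta T$, so we may assume $\eta\le1/8$. Then $\gamma\le1/4$ and $\varepsilon\le1/64$. Since $a_t\ge2\eta$, we have $\beta_t\in[1/2,2]$, and Algorithm~2 is well defined.

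For the analysis, define $q_t,a_t,\beta_t$ in every round. Let $I_t$ indicate that agent $t$ is rejected, and let $\E_t$ denote expectation given the past and $(u_t,y_t)$. Then $\E_t[I_t]=a_t$. A classifier with rejection indicator $r$ has loss $\mathbf 1\{y_t=-1\}+y_tr$, so
\[
\regret(T)=\sum_ty_tI_t-\min_{c\in\cH_G}\sum_ty_tr_c(u_t).
\]
Define
\[
K=\sum_tI_t\ln\big(1+(\beta_t-1)q_t\big),\qquad
Z_c=-\sum_tr_c(u_t)\big(I_t\ln\beta_t+\eta y_t\big).
\]
Lemma~\ref{l:weights}, applied to the best $c$ in hindsight, shows that on every run
\begin{equation}\label{e:path}
K\ge-\eta\min_c\sum_ty_tr_c(u_t)-\max_cZ_c-d\ln(2T/d)-4d.
\end{equation}

First we bound $\E[K]$. We have $a_t+\eta y_t\ge a_t/2\ge q_t/2$ and $|a_t-q_t|\le2\eta$. Using $\ln(1+x)\le x$, the conditional expectation of the $t$-th term of $K$ is at most
\[
a_tq_t(\beta_t-1)=-\eta y_tq_t+\frac{\eta^2q_t}{a_t+\eta y_t}\le-\eta y_ta_t+4\eta^2.
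\]
Therefore
\begin{equation}\label{e:K}
\E[K]\le-\eta\,\E\Big[\sum_ty_tI_t\Big]+4\eta^2T.
\end{equation}

Next we bound $\E[\max_cZ_c]$. Take the predictors for $\cH_G$ from Fact~\ref{f:cover} and run them on the true features $u_1,\dots,u_T$. They are used only in the analysis. For a predictor $g$, let $r_t$ indicate that it rejects in round $t$, and define $Z_g$ like $Z_c$, with $r_t$ in place of $r_c(u_t)$. Since $r_t$ is fixed before $f_t$ is drawn,
\[
\E_t\big[\beta_t^{-I_tr_t}\big]=1+r_ta_t(1/\beta_t-1)=1+\eta y_tr_t\le e^{\eta y_tr_t}.
\]
Hence $\E[e^{Z_g}]\le1$. On every run, each $Z_c$ equals some $Z_g$. By Jensen's inequality,
\begin{equation}\label{e:Z}
\E\big[\max_cZ_c\big]\le\ln\sum_g\E[e^{Z_g}]\le d\ln(eT/d).
\end{equation}

Combining \eqref{e:path}, \eqref{e:K} and \eqref{e:Z}, and using $\ln(eT/d)\ge2$, we obtain
\[
\eta\,\E[\regret(T)]\le4\eta^2T+2d\ln(eT/d)+4d\le4\eta^2T+4d\ln(eT/d)=8\eta^2T.\qedhere
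\]
\end{proof}

Theorems~\ref{t:ldim} and~\ref{t:regret}, together with the definition of $\kappa$, give a regret bound that separates the graph from the class.

\begin{corollary}\label{c:regret}
Let $\kappa<\infty$ and $T\ge2$. Every class $\cH$ of finite Littlestone dimension can be learned on $G$ with expected regret $O(\sqrt{\kappa\cdot\Ldim(\cH)\,T\ln T})$. For some disjoint class, every learner has worst-case expected regret $\Omega(\min\{T,\sqrt{\kappa T}\})$.
\end{corollary}

\subsection{Proof of the Classification}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $\sigma=\infty$, Lemma~\ref{l:stars} gives a disjoint class whose effective class has infinite VC dimension, and hence infinite Littlestone dimension. This class is unlearnable in all three models. Assume now that $\sigma<\infty$. Part (i) follows from Theorem~\ref{t:vc}.

If $G$ has half-graphs of every order, then $\Ldim(\cS_G)=\infty$ by Fact~\ref{f:order}, and $\cS$ forces linear regret. Otherwise $\lambda<\infty$, so $\kappa<\infty$ by Theorem~\ref{t:ldim}, and Corollary~\ref{c:regret} applies. This proves (ii).

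Finally, if $s=\infty$ then $\cS$ is not deterministically learnable, and if $s<\infty$ then Theorem~\ref{t:det} applies. This proves (iii).
\end{proof}

\section{Conclusion and Open Problems}

We characterized the manipulation graphs that preserve learnability in the PAC, randomized online and deterministic online models. In each model it is enough to test classes of disjoint hypotheses, and the only obstructions are star forests and the singletons. For randomized learners we also characterized the learnability of each individual class, and showed that seeing only manipulated features costs at most a factor $O(\sqrt{\ln T})$ in regret.

Several questions remain. Under free ties, we determine the worst ratio $\mistake(\cH,G)/\Ldim(\cH)$ only up to a polynomial, and we do not know whether disjoint classes attain it up to a constant. Under lazy ties, our general argument gives only a crude bound in terms of the lazy value of $s$. Our algorithms also make no attempt at computational efficiency, and it would be useful to have efficient versions for natural graphs and classes.

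\end{document}
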